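\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\nspan}{\mathrm{span}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tangent Spaces of Near-Zero Sets of Polynomials\\
and Noisy Subspace Clustering for Arbitrary Bounded Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that data in $\R^n$ lie near a union of $k$ unknown subspaces of dimension $r$. The subspaces may intersect, and the distribution inside each of them is unknown. Previous algorithms that cluster such data take time exponential in $\min(k,r)$, unless the clusters have a prescribed shape or the subspaces satisfy an independence condition.

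We give an algorithm that runs in {\em quasi-polynomial} time. For any fixed $\gamma>0$, it allows two subspaces to share all but $\gamma r$ of their directions, and it tolerates adversarial noise of {\em inverse-polynomial} size on every point. Our one assumption on a cluster is that, before the noise is added, it lies in the unit ball and has density at most $n^{O(r)}$ on its subspace. The same method solves list-decodable subspace recovery for such inliers, up to squared Frobenius error $\gamma r$, in time quasi-polynomial in $r$ and the inverse inlier fraction.

We start from the observation of Diakonikolas and Kane that a space of degree-$d$ polynomials of small codimension cuts out a set whose dimension is governed by the $d$-th root of that codimension. Applied to the data, with $d=O(\log k)$, it places all $k$ subspaces inside one variety of dimension only slightly larger than $r$. This variety is too large to cover. We show instead how to compute a noise-stable substitute for its tangent space, which reveals from a single point the subspace that generated it.
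\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Subspace clustering extends principal component analysis to heterogeneous data. The points lie near $k$ unknown subspaces of dimension $r$, and the task is to find the subspaces and assign each point to its own. Motion segmentation, face clustering and the identification of hybrid systems are standard applications; see~\cite{Vid11}.

Two classical methods work without knowing how the points are distributed inside the subspaces. Random sampling~\cite{FB81} guesses $r$ points of one cluster, which takes about $k^{r}$ trials. Generalized PCA~\cite{VMS05} fits polynomials of degree $k$, which have $\binom{n+k-1}{k}$ coefficients. The faster algorithms with provable guarantees need either an independence condition on the subspaces or clusters of a benign shape, such as the uniform distribution on a sphere. Shape assumptions can fail for basic reasons. In piecewise-linear regression, for instance, each cluster is the input distribution restricted to an unknown region. This leaves the following problem.

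\begin{quote}
{\em Can noisy data from $k$ intersecting subspaces be clustered in time sub-exponential in $\min(k,r)$, with no assumption on the shape of the clusters?}
\end{quote}

We show that quasi-polynomial time suffices whenever every two subspaces differ in a constant fraction of their directions. The clusters that we allow are as follows.

\begin{definition}[Flat Components]\label{def:flat}
Let $U\subset\R^n$ be a subspace of dimension $r$, and let $\sigma\ge0$ and $L\ge1$. A distribution $P$ is {\em $(\sigma,L)$-flat along $U$} if it is the law of $u+\xi$, where
\begin{itemize}
\item $u\in U$ has $\|u\|_2\le1$ and has density at most $L^r$ with respect to Lebesgue measure on $U$, and
\item $\|\xi\|_2\le\sigma$. The noise $\xi$ may depend on $u$ in any way.
\end{itemize}
We call $P$ an {\em $\alpha$-component} of a distribution $D$ if $D=\alpha P+(1-\alpha)D'$ for some distribution $D'$.
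\end{definition}

Some condition of this kind is needed, or else $P$ need not determine $U$. Ours is weak because the density may be exponentially large. It is preserved by arbitrary mixtures. Conditioning on an arbitrary event of probability $2^{-r}$ at most doubles $L$. Since $\xi$ absorbs rounding, it also covers discrete distributions.

\subsection{Overview for Our Approach}\label{ssec:overview}

Diakonikolas and Kane~\cite{DK20} learn models with $k$ hidden parameter vectors through a dimension count. The degree-$d$ forms (homogeneous polynomials) that vanish on these vectors have codimension at most $k$. Their common zero set therefore has dimension $O(dk^{1/d})$, and a robust version of this statement gives a small cover of the candidate parameters. The forms are obtained from Gaussian moment identities, which are not available in our setting.

We apply their count to the data. A form of degree $d$ vanishes on an $r$-dimensional subspace if it satisfies $\binom{r+d-1}{d}$ linear conditions. So whenever
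\begin{equation}\label{eq:count}
\binom{M+d-1}{d}>k\binom{r+d-1}{d},
\end{equation}
every projection of the $k$ subspaces to $\R^M$ lies on a hypersurface of degree $d$. Inequality~\eqref{eq:count} holds for $M\ge(r+d)k^{1/d}$. With $d\approx\log(k)/\gamma$, the entire arrangement thus lies in a variety of dimension about $(1+\gamma)r$. A cover of this variety has size exponential in $r$, and the subspaces need not be among its irreducible components. However, at a smooth point the tangent space contains the subspace through that point and has only about $\gamma r$ further dimensions. Points can then be clustered by comparing tangent spaces. There are three obstacles to carrying this out.

First, the data may lie in the singular locus, where gradients vanish and carry no information. We therefore follow a chain of $d$ partial derivatives of each form, which ends at a nonzero constant. If the form has size $\eta^d$ at a point, then some member of the chain is smaller than its own gradient there by a factor of $\eta$. We use that gradient as a normal vector.

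Second, the previous step needs values as small as $n^{-\Omega(d)}$, whereas noise of size $\sigma$ typically changes a value by about $\sigma$. For $d\approx\log k$ this would force super-polynomially small noise. We strengthen~\eqref{eq:count}: even vanishing {\em to order $\Omega(\gamma d)$} along a subspace uses only an $e^{-\Omega(\gamma d)}$ fraction of the coefficients. It follows that a form which interpolates the noisy samples automatically has size $\sigma^{\Omega(\gamma d)}$ at a fresh one. After taking $d$-th roots, the noise tolerance no longer depends on $d$.

Third, a cluster of unknown shape may itself nearly satisfy polynomial equations inside its subspace, and then some of our normal vectors are wrong. We show with B\'ezout's theorem that the points with $s$ independent wrong normals occupy volume at most $2^r(\poly(n)\eta)^s$. For $s=\Omega(\gamma r)$, this is small enough to defeat a density of $L^r$.

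Several ingredients have earlier sources. Obtaining normals by differentiating vanishing polynomials is the basis of generalized PCA~\cite{VMS05,TV17}. The count~\eqref{eq:count} appears in~\cite{OWNB17}, as a heuristic for the sampling rate of matrix completion. Related counts underlie the algorithms of~\cite{BCPV19,CDV21}. Interpolating through inliers and outliers alike, and exploiting multiplicities, are ideas from the list decoding of Reed--Solomon codes~\cite{Sud97,GS99}.

\subsection{Main Result: Learning the Subspace of a Point}

For $r$-dimensional subspaces $U,V$ and an integer $t\ge0$, let $\psi_t(U,V)$ be the sine of the $(t+1)$-st largest principal angle between them. Thus $\psi_t(U,V)\le\theta$ says that $U$ and $V$ agree to accuracy $\theta$ in all but $t$ directions. Throughout, $C$ is a sufficiently large universal constant.

\begin{theorem}[Main Result]\label{thm:main}
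Let $1\le r<n$, $L\ge1$ and $\alpha,\eps,\gamma,\theta\in(0,1/2]$, and suppose that
$$\sigma\le\big(\alpha\eps\theta/(nL)\big)^{C/\gamma^2}.$$
There is an algorithm that, given these parameters, draws at most
$$N=\big(r/(\alpha\eps)\big)^{O(\log(1/(\alpha\eps))/\gamma)}$$
samples from an arbitrary distribution $D$ on $\R^n$, and outputs a randomized map $\wh W$ from $\R^n$ to $r$-dimensional subspaces. Constructing and evaluating $\wh W$ takes time $\poly(n,N)$. For every $\alpha$-component $P$ of $D$ that is $(\sigma,L)$-flat along an $r$-dimensional subspace $U$,
$$\pr\big[\psi_{\lfloor\gamma r\rfloor}(U,\wh W(x))\le\theta\big]\ge1-\eps .$$
The probability is over the samples, the internal randomness, and an independent $x\sim P$.
\end{theorem}

\paragraph{Discussion.}
One map serves all flat components of $D$. They need not be separated from each other, and the rest of $D$ is arbitrary. For constant $\gamma$, the noise may be inverse-polynomial even when the degree $d$ is large. In particular, the input can be rounded to logarithmically many bits per coordinate.

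The theorem also applies to clusters whose intrinsic dimension is smaller than $r$. Suppose that $u\in U$ has norm at most $1/2$, and that each cell of a grid of side $\rho$ in $U$ has probability at most $\rho^{(1-c)r}$. Moving $u$ to a uniform point of its cell shows that its law is $(\rho\sqrt r,\rho^{-c})$-flat. For $c=\gamma^2/(2C)$ and a small enough inverse-polynomial $\rho$, this meets the hypothesis. So a cluster may live on a manifold or a fractal of codimension $\Omega(r)$ in its subspace.

\subsection{Applications: Learning Unions of Subspaces}

\subsubsection{Subspace Clustering}

\paragraph{Prior Work on Subspace Clustering.}
The algebraic methods of~\cite{VMS05,TV17} allow intersecting subspaces and any data in general position. They use degree $k$, and their guarantees are for noiseless data. Sparse subspace clustering and thresholding run in polynomial time and tolerate substantial noise~\cite{SC12,SEC14,HB15,WX16}. Their guarantees need subspaces of small affinity or incoherence, and points that are uniform or well spread within each subspace. Chandra, Garg, Kayal, Mittal and Sinha~\cite{CGKMS24} give a noise-tolerant algebraic algorithm. It requires the spans of the $d$-th tensor powers of the clusters to be linearly independent, which fails once two well-sampled subspaces intersect. Finally,~\cite{DK20} learn mixtures of the specific Gaussians $N(0,I-vv^T)$, each of which is described by one vector. The sequel~\cite{DK24} also relies on distributions of a known form.

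We are not aware of an earlier algorithm for the following problem that is sub-exponential in $\min(k,r)$.

\begin{theorem}[Noisy Subspace Clustering]\label{thm:cluster}
Let $\alpha,\eps,\gamma\in(0,1/2]$ and $\Delta\in(0,1]$. Let $D=\sum_{i=1}^kw_iP_i+w_0D_0$, where $D_0$ is arbitrary. Suppose that for each $i\in[k]$ we have $w_i\ge\alpha$, and that $P_i$ is $(\sigma,L)$-flat along an $r$-dimensional subspace $U_i$. Suppose also that
$$\psi_{\lfloor\gamma r\rfloor}(U_i,U_j)\ge\Delta\ \text{ for all } i\ne j,\qquad\text{and}\qquad\sigma\le\big(\alpha\eps\Delta/(nL)\big)^{C/\gamma^2}.$$
\begin{itemize}
\item[(a)] In time $\poly(n)\,(r/(\alpha\eps))^{O(\log(1/(\alpha\eps))/\gamma)}$, one can learn a test with the following guarantee. For all $i,j\in[k]$, given independent $x\sim P_i$ and $x'\sim P_j$, it decides whether $i=j$, with overall error probability at most $\eps$.
\item[(b)] If $w_0=0$, then in time $\poly(n)\,(r/(\alpha\eps))^{O(\log(r/(\alpha\eps))/\gamma)}$ one can compute $r$-dimensional subspaces $\wh U_1,\dots,\wh U_k$ for which the following holds with probability $0.9$, after relabeling. For each $i$, with probability at least $1-\eps$, a point $x\sim P_i$ is within distance $\poly(r/(\alpha\eps))\cdot\sigma$ of $\wh U_i$ and is closer to $\wh U_i$ than to every other $\wh U_j$.
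\end{itemize}
\end{theorem}

For equal weights and constant $\gamma$ and $\eps$, part (a) takes time $\poly(n)(rk)^{O(\log k)}$. Section~\ref{ssec:pwl} applies the theorem to linear maps under an arbitrary switching rule.

\subsubsection{List-Decodable Subspace Recovery}

\paragraph{Prior Work on Subspace Recovery.}
Here an $\alpha$ fraction of the data lies near one subspace, and the rest are outliers. Hardt and Moitra~\cite{HM13} recover the subspace for $\alpha>r/n$ under a general position assumption; see~\cite{LZ26} for recent work at this threshold. Bhaskara, Chen, Perreault and Vijayaraghavan~\cite{BCPV19} reach $\alpha\approx(r/n)^d$ in time $n^{O(d)}$, provided that the outliers are randomly perturbed and the noise is $n^{-O(d)}$. Jia and Vijayaraghavan~\cite{JV26} tolerate more noise when $r$ is constant. With arbitrary outliers one must output a list. The algorithms of~\cite{RY20,BK21} do so for inliers that have sum-of-squares certificates of anti-concentration or hypercontractivity, with either time $n^{\poly(1/\alpha)}$ or Frobenius error $\poly(1/\alpha)$. For such inliers and constant $\alpha$, they are more accurate than our algorithm. Ours needs no certificate, and it remains quasi-polynomial and nontrivial for every inverse-polynomial $\alpha$.

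\begin{theorem}[List-Decodable Subspace Recovery]\label{thm:list}
Let $\alpha,\gamma\in(0,1/2]$ and $\sigma\le(\alpha\gamma/(nL))^{C/\gamma^2}$. Suppose that $D$ has an $\alpha$-component that is $(\sigma,L)$-flat along an $r$-dimensional subspace $U$. In time $\poly(n)(r/\alpha)^{O(\log(1/\alpha)/\gamma)}$, one can compute a list of $O(1/\alpha)$ subspaces of dimension $r$ that, with probability $0.9$, contains a $W$ with $\|\Pi_U-\Pi_W\|_F^2\le\gamma r$.
\end{theorem}

\paragraph{Additional Discussion.}
Our results do not separate subspaces that differ in only a few directions, such as hyperplanes. The hardness of detecting noisy parallel hyperplanes under lattice assumptions~\cite{BRST21} suggests that some such restriction is needed. We do not know whether the running time can be made polynomial for constant $\gamma$, or whether the exponent $1/\gamma^2$ in the noise bound can be reduced.

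\subsection{Organization}

Section~\ref{sec:prelims} collects basic tools. Section~\ref{sec:geom} proves the geometric result, and Section~\ref{sec:learn} derives Theorem~\ref{thm:main} from it. Sections~\ref{sec:cluster} and~\ref{sec:list} contain the applications. A routine argument about random matrices appears in the Appendix.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Basic Notation and Definitions.}
We write $\sv_i(X)$ for the $i$-th largest singular value of $X$, $\Pi_V$ for the orthogonal projection onto $V$, and $\dist(z,V)=\|z-\Pi_Vz\|_2$. The forms of degree $d$ in $M$ variables make up a space of dimension $\binom{M+d-1}{d}\le M^d$. A form is {\em normalized} if the largest absolute value of its coefficients is $1$. Running times count real arithmetic operations, with Gaussian sampling and eigendecomposition treated as exact polynomial-time primitives. A $(0,L)$-flat distribution is $(\sigma,L)$-flat for every $\sigma$, so we assume that $\sigma>0$.

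\subsection{Tools from Linear Algebra}

For $r$-dimensional $U$ and $V$ we have $\psi_t(U,V)=\sv_{t+1}((I-\Pi_V)\Pi_U)$. This quantity is symmetric in $U,V$ and non-increasing in $t$. Moreover, $\|\Pi_U-\Pi_V\|_F^2=2\sum_{t<r}\psi_t(U,V)^2$.

\begin{fact}\label{fact:angles}
Let $U,V,W$ be subspaces of dimension $r$.
\begin{itemize}
\item[(i)] If $\dist(z,V)\le\theta\|z\|_2$ on a subspace of $U$ of codimension at most $t$, then $\psi_t(U,V)\le\theta$.
\item[(ii)] $\psi_{a+b}(U,W)\le\psi_a(U,V)+\psi_b(V,W)$.
\end{itemize}
\end{fact}
\begin{proof}
Part (i) is the Courant--Fischer theorem. For (ii), apply Weyl's inequality $\sv_{a+b+1}(X+Y)\le\sv_{a+1}(X)+\sv_{b+1}(Y)$ with $X=(I-\Pi_W)(I-\Pi_V)\Pi_U$ and $Y=(I-\Pi_W)\Pi_V\Pi_U$.
\end{proof}

We need a family of projections to $\R^M$ such that every $M$-dimensional subspace survives many of them. This is a quantitative version of the rank extractors of~\cite{GR08}. For the rest of the paper, let
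$$T=40n^3\qquad\text{and}\qquad\kappa=1/(16n^3).$$

\begin{definition}
Matrices $G_1,\dots,G_T\in\R^{M\times n}$ of operator norm at most $1$ are {\em faithful} if, for every $B\in\R^{n\times M}$ with orthonormal columns, more than $T/4$ indices $t$ satisfy $\sv_M(G_tB)\ge\kappa$.
\end{definition}

\begin{lemma}\label{lem:faithful}
Let $2\le M\le n$, and let $G_t=\Gamma_t/\|\Gamma_t\|_F$ for independent standard Gaussian matrices $\Gamma_t\in\R^{M\times n}$. Then $G_1,\dots,G_T$ are faithful with probability at least $1-e^{-n^3}$.
\end{lemma}

The proof is in Appendix~\ref{app:faithful}.

\subsection{Tools from Probability}

The first lemma combines barycentric spanners~\cite{AK08} with a leave-one-out argument. It replaces the anti-concentration inequalities that a shape assumption would supply.

\begin{lemma}\label{lem:span}
Let $Y_0,Y_1,\dots$ be i.i.d.\ vectors in a space of dimension $R$, and let $q\sim\mathrm{Bin}(K,p)$ be independent of them. With probability at least $1-R/((K+1)p)$, the vector $Y_0$ is a linear combination of at most $R$ of $Y_1,\dots,Y_q$ with coefficients in $[-1,1]$.
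\end{lemma}
\begin{proof}
Fix $q$. Among $Y_0,\dots,Y_q$, choose a basis of their span of maximum volume. By Cramer's rule, all of these vectors have coordinates in $[-1,1]$ in this basis. So at most $R$ of the $q+1$ vectors fail to be a combination of the others of the required kind. By symmetry, $Y_0$ fails with probability at most $R/(q+1)$. Finally, $\E[1/(q+1)]=(1-(1-p)^{K+1})/((K+1)p)$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $(u,\xi)$ be random vectors with $\|\xi\|_2\le\sigma$, and let $g\sim N(0,\sigma^2I)$ be independent of them. For every Borel set $\mathcal B$, we have $\pr[u+\xi+g\in\mathcal B]\le\sqrt{e\cdot\pr[u+g\in\mathcal B]}$.
\end{lemma}
\begin{proof}
Condition on $(u,\xi)$. The likelihood ratio of $N(u+\xi,\sigma^2I)$ to $N(u,\sigma^2I)$ has second moment $\exp(\|\xi\|_2^2/\sigma^2)\le e$ under the latter. Cauchy--Schwarz gives the inequality for the conditional probabilities, and Jensen's inequality removes the conditioning.
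\end{proof}

\begin{lemma}\label{lem:slab}
Let $P$ be $(\sigma,L)$-flat along $U$, let $\psi_{\lfloor\gamma r\rfloor}(U,V)>\theta$, and let $\sigma\le\rho\le\theta/2$. Then
$$\pr_{x\sim P}[\dist(x,V)\le\rho]\le\big(2L(2\rho/\theta)^{\gamma}\big)^r .$$
\end{lemma}
\begin{proof}
The event implies that $\dist(u,V)\le2\rho$. Let $c_0,\dots,c_{r-1}\in[-1,1]$ be the coordinates of $u$ in the basis of principal vectors of $U$. Then $\dist(u,V)^2=\sum_tc_t^2\psi_t(U,V)^2$. So the first $\lfloor\gamma r\rfloor+1>\gamma r$ coordinates have absolute value at most $2\rho/\theta\le1$. The set of such $u$ has volume at most $2^r(2\rho/\theta)^{\gamma r}$.
\end{proof}

\section{Main Geometric Result}\label{sec:geom}

This section is deterministic. We are given one hypersurface in each of $T$ projections, and we attach a subspace to every point that nearly lies on most of them. If an affine $r$-plane meets this near-zero set in non-negligible volume, then the attached subspace is almost always close to the direction of that plane.

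\begin{theorem}\label{thm:geom}
Let $1\le s\le r$, $M=r+s\le n$, $1\le d\le n$ and $\eta>0$. Let $G_1,\dots,G_T\in\R^{M\times n}$ be faithful, and let $Q_1,\dots,Q_T$ be normalized forms of degree $d$ on $\R^M$. Define
$$Z=\big\{x\in\R^n:\ |Q_t(G_tx)|\le\eta^d\text{ for at least }3T/4\text{ indices }t\big\}.$$
There is a map $W$ from $\R^n$ to $r$-dimensional subspaces, computable in time $\poly(n,M^d)$, with the following property. For every $r$-dimensional subspace $U$ and every $\theta>0$, there is a Borel set $\mathcal B\subset\R^n$ such that
\begin{itemize}
\item[(i)] $\psi_{2s-2}(U,W(x))\le\theta$ for all $x\in Z\setminus\mathcal B$, and
\item[(ii)] for every $v\in\R^n$,\quad $\vol_r\{u\in U:\ \|u\|_2\le1,\ u+v\in\mathcal B\}\le2^r\big(2^{12}n^{11}\eta/\theta\big)^s$.
\end{itemize}
\end{theorem}

\paragraph{Detailed Proof Overview.}
Each hypersurface that passes near $x$ contributes one normal vector, and we collect these vectors as the rows of a matrix $A(x)$. By faithfulness, no $M$-dimensional subspace is nearly orthogonal to all of the rows. So the approximate kernel of $A(x)$ has dimension less than $r+s$, and it remains to see that it contains most of $U$. If it does not, then $s$ polynomials from a short fixed list are small at $x$ and have a large Jacobian along $U$. This happens only on a set of small volume.

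\subsection{Construction of the Tangent Spaces}

Fix $t$ and a monomial $y_{a_1}\cdots y_{a_d}$ whose coefficient in $Q_t$ is $\pm1$. Let $f_{t,0}=Q_t$, and let $f_{t,i}=\partial f_{t,i-1}/\partial y_{a_i}$ for $i\in[d]$. Then $f_{t,d}$ is a constant of absolute value at least $1$. For $0\le i<d$, define
$$p_{t,i}=\eta^{\,i+1-d}f_{t,i}.$$

\begin{claim}\label{claim:chain}
If $|Q_t(y)|\le\eta^d$, then some $i<d$ satisfies $|p_{t,i}(y)|\le\eta$ and $\|\nabla p_{t,i}(y)\|_2\ge1$.
\end{claim}
\begin{proof}
Take the largest $i\le d-1$ with $|f_{t,i}(y)|\le\eta^{d-i}$. It exists because $i=0$ qualifies. Then $|p_{t,i}(y)|\le\eta$. We also have $|f_{t,i+1}(y)|\ge\eta^{d-i-1}$. This follows from maximality if $i<d-1$, and from $|f_{t,d}|\ge1$ if $i=d-1$. Since $f_{t,i+1}$ is a partial derivative of $f_{t,i}$, the claim follows.
\end{proof}

Call $t$ {\em active} at $x$ if $|Q_t(G_tx)|\le\eta^d$. For an active $t$, let $i$ be the index chosen in the proof of Claim~\ref{claim:chain} for $y=G_tx$, and let $\nu_t=\nabla p_{t,i}(y)/\|\nabla p_{t,i}(y)\|_2$. Let $A(x)\in\R^{T\times n}$ have $t$-th row $\nu_t^{\top}G_t$ if $t$ is active, and $0$ otherwise. Let $b_1,\dots,b_n$ be orthonormal eigenvectors of $A(x)^{\top}A(x)$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. We define
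$$W(x)=\nspan(b_1,\dots,b_r).$$
This takes time $\poly(n,M^d)$. Given $U$ and $\theta$, let the columns of $E\in\R^{n\times r}$ be an orthonormal basis of $U$, and set
$$\mathcal B=\{x\in\R^n:\ \sv_s(A(x)E)>\kappa\theta\}.$$

\begin{proof}[Proof of Theorem~\ref{thm:geom}(i)]
Let $x\in Z\setminus\mathcal B$, write $A=A(x)$, and let $B$ have columns $b_1,\dots,b_M$. At least $3T/4$ indices are active, and more than $T/4$ satisfy $\sv_M(G_tB)\ge\kappa$. So some $t$ has both properties. The matrix $G_tB$ is square and $\nu_t$ is a unit vector. Hence
$$\sqrt{\lambda_M}=\sv_1(AB)\ge\|\nu_t^{\top}G_tB\|_2\ge\kappa .$$
Writing $W^+=\nspan(b_1,\dots,b_{M-1})$, we get $\|Az\|_2\ge\kappa\,\dist(z,W^+)$ for all $z\in\R^n$.

Since $x\notin\mathcal B$, we have $\|Az\|_2\le\kappa\theta\|z\|_2$ on a subspace of $U$ of codimension at most $s-1$. Restrict further to those $z$ that are orthogonal to the $s-1$ vectors $b_{r+1},\dots,b_{M-1}$. This leaves a subspace of $U$ of codimension at most $2s-2$, on which $\dist(z,W(x))=\dist(z,W^+)\le\theta\|z\|_2$. Fact~\ref{fact:angles}(i) completes the proof.
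\end{proof}

\subsection{Volume of the Exceptional Set}

The next estimate is of a kind that is standard in quantitative real geometry; see~\cite{YC04}.

\begin{lemma}\label{lem:bezout}
Let $F:\R^s\to\R^s$ have polynomial coordinates of degree at most $d$, and let $\delta>0$. The set $S=\{c:\|F(c)\|_\infty\le\eta,\ |\det DF(c)|\ge\delta^s\}$ has volume at most $(2d\eta/\delta)^s$.
\end{lemma}
\begin{proof}
By B\'ezout's theorem, for each $y$ the system $F(c)=y$ has at most $d^s$ solutions with nonsingular Jacobian. The area formula gives
$$\delta^s\,\vol(S)\le\int_S|\det DF(c)|\,dc=\int_{[-\eta,\eta]^s}\#\big(F^{-1}(y)\cap S\big)\,dy\le(2d\eta)^s .$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}(ii)]
Fix $v$. For $c\in\R^r$, let $F_{t,i}(c)=p_{t,i}(G_t(Ec+v))$. These are $Td$ fixed polynomials of degree at most $d$. It suffices to bound the volume of the set of $c\in[-1,1]^r$ for which $x=Ec+v$ lies in $\mathcal B$.

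Take such a $c$. By the Cauchy--Binet formula, the sum of the squares of the $s\times s$ minors of $A(x)E$ is at least $\prod_{i\le s}\sv_i(A(x)E)^2>(\kappa\theta)^{2s}$. There are at most $(Tr)^s$ minors. So one of them has absolute value at least $\delta^s$, where $\delta=\kappa\theta/\sqrt{Tr}$.

The rows of this minor are active. For each such row $t$, with its index $i$ from Claim~\ref{claim:chain}, we have $|F_{t,i}(c)|\le\eta$. Moreover, $\nabla F_{t,i}(c)$ equals the $t$-th row of $A(x)E$ multiplied by $\|\nabla p_{t,i}(G_tx)\|_2\ge1$. Thus there are $s$ of the polynomials $F_{t,i}$, all at most $\eta$ in absolute value at $c$, whose Jacobian with respect to some $s$ coordinates has absolute value at least $\delta^s$ at $c$.

There are at most $(Tdr)^s$ ways to choose the polynomials and the coordinates. For each choice, fix the other $r-s$ coordinates, apply Lemma~\ref{lem:bezout}, and integrate over $[-1,1]^{r-s}$. The total volume is at most
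$$(Tdr)^s\cdot2^{r-s}\Big(\frac{2d\eta}{\delta}\Big)^s=2^r\Big(\frac{(Tr)^{3/2}d^2\,\eta}{\kappa\theta}\Big)^s\le2^r\Big(\frac{2^{12}n^{11}\eta}{\theta}\Big)^s .$$
The last step uses $r,d\le n$ and $16\cdot40^{3/2}<2^{12}$.
\end{proof}

\section{From Samples to Tangent Spaces}\label{sec:learn}

\subsection{Setup}

In this section we prove Theorem~\ref{thm:main}. Let
$$\Lambda=\ln\big(32/(\alpha\eps)\big)\qquad\text{and}\qquad d=\lceil48\Lambda/\gamma\rceil .$$
The main case is $r\ge d$. There we prove a stronger statement, in which the noise bound does not involve $\alpha$ or $\eps$. The case $r<d$ is handled by exhaustive search in Section~\ref{ssec:small}.

\begin{proposition}\label{prop:large}
If $r\ge d$, then the conclusion of Theorem~\ref{thm:main} holds with $N=(2r)^d$, under the weaker assumption $\sigma\le(\theta/(nL))^{C/\gamma^2}$.
\end{proposition}

We use the parameters
$$s=\lfloor\gamma r/2\rfloor+1,\quad M=r+s,\quad h=\binom{M+d-1}{d},\quad\tau=4\sigma\sqrt n,\quad\eta=6n^2\tau^{\gamma/12}.$$
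They satisfy $\gamma r/2<s\le r$, $\ 2s-2\le\lfloor\gamma r\rfloor$ and $\tau\le1/2$. If $M>n$, then any two $r$-dimensional subspaces have at most $n-r\le s-1$ nonzero principal angles, and any output is correct. So we assume that $M\le n$. Then $h\le\min(n,2r)^d$. The algorithm is as follows.

\begin{enumerate}
\item Draw $G_1,\dots,G_T$ as in Lemma~\ref{lem:faithful}.
\item Draw $h-1$ samples from $D$, and add an independent $N(0,\sigma^2I)$ vector to each. Call the results $x_1,\dots,x_{h-1}$.
\item For each $t$, solve a linear system to find a normalized form $Q_t$ of degree $d$ that vanishes at $G_tx_1,\dots,G_tx_{h-1}$. One exists because there are $h$ coefficients and $h-1$ equations.
\item On input $x$, draw a fresh $g\sim N(0,\sigma^2I)$ and return $\wh W(x)=W(x+g)$, where $W$ is the map constructed in Section~\ref{sec:geom}.
\end{enumerate}

The sample and time bounds are immediate. For correctness, fix an $\alpha$-component $P$ that is $(\sigma,L)$-flat along $U$, and let $x\sim P$. We show that $x+g$ is likely to lie in $Z$ and unlikely to lie in $\mathcal B$.

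\subsection{Dimension Counting with Multiplicities}

Let $j=\lceil\gamma d/12\rceil$. Let $R$ be the number of monomials of degree $d$ in $M$ variables whose total degree in the last $s$ variables is less than $j$. Equivalently, $R$ is the codimension of the space of forms that vanish to order $j$ along a given $r$-dimensional subspace of $\R^M$.

\begin{lemma}\label{lem:count}
We have $R\le(\alpha\eps/32)\,h$.
\end{lemma}
\begin{proof}
Start an urn with one ball for each of the $M$ variables. Make $d$ draws, each time returning the ball together with a copy. A sequence of draws with counts $(\beta_1,\dots,\beta_M)$ has probability $\prod_i\beta_i!/(M(M+1)\cdots(M+d-1))$, and there are $d!/\prod_i\beta_i!$ such sequences. So the counts are the exponents of a uniformly random monomial of degree $d$.

Whatever the history, a draw picks one of the last $s$ variables with probability at least $s/(M+d)\ge(\gamma r/2)/(3r)=\gamma/6$. Stochastic domination and the Chernoff bound give
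$$R/h\le\pr\big[\mathrm{Bin}(d,\gamma/6)<\gamma d/12\big]\le e^{-\gamma d/48}\le e^{-\Lambda}.$$
\end{proof}

\subsection{Fresh Points Lie in the Near-Zero Set}

\begin{lemma}\label{lem:inZ}
We have $\pr[x+g\notin Z]\le\eps/2$.
\end{lemma}
\begin{proof}
Write $x_0=x+g$, and condition on the matrices $G_t$. We may think of each sample from $D$ as being drawn from $P$ with probability $\alpha$. Call $x_a$ {\em good} if it was drawn from $P$ and the Gaussian vector added to it has norm at most $3\sigma\sqrt n$. The norm condition fails with probability at most $e^{-2n}\le\eps/4$, since $n\ge d\ge\Lambda$.

Condition on $x_0$ being good. The number of good points among $x_1,\dots,x_{h-1}$ is binomial, with success probability at least $\alpha/2$. Given which points are good, these points and $x_0$ are i.i.d. Each of them has norm at most $2$ and lies within distance $\tau$ of $U$.

Fix $t$, and let $U'\subset\R^M$ be an $r$-dimensional subspace containing $G_tU$. Choose orthonormal coordinates on $\R^M$ in which $U'$ is the set where the last $s$ coordinates vanish. Write $Q_t=\sum_{i=0}^dQ^{(i)}$, where $Q^{(i)}$ is homogeneous of degree $i$ in these $s$ coordinates. Let $Q^{<}=\sum_{i<j}Q^{(i)}$ and $Q^{\ge}=Q_t-Q^{<}$.

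We first bound $Q^{\ge}$ at $y=G_tx_a$ for a good $x_a$. Write $y=y'+y''$ with $y'\in U'$ and $y''\perp U'$. Then $\|y'\|_2\le2$ and $\|y''\|_2\le\tau$. For complex $\zeta$ with $|\zeta|\le1$, all standard coordinates of $y'+\zeta y''/\tau$ have modulus at most $3$. Since $Q_t$ is normalized,
$$\Big|\sum_{i}Q^{(i)}(y)\,\tau^{-i}\zeta^i\Big|=|Q_t(y'+\zeta y''/\tau)|\le3^dh .$$
Cauchy's estimate gives $|Q^{(i)}(y)|\le3^dh\tau^i$. Summing over $i\ge j$, we obtain
\begin{equation}\label{eq:high}
|Q^{\ge}(G_tx_a)|\le\mu:=2\cdot3^dh\tau^j\qquad\text{for every good }x_a .
\end{equation}
For $a\ge1$ we have $Q_t(G_tx_a)=0$. So $|Q^{<}(G_tx_a)|\le\mu$ for every good $x_a$ with $a\ge1$.

Now $Q^{<}(y)$ is a linear function of the vector $\phi(y)\in\R^R$ of the monomials counted by $R$, taken in the chosen coordinates. The map $\phi$ does not depend on the samples. Apply Lemma~\ref{lem:span} to the vectors $\phi(G_tx_a)$ of the good points. By Lemma~\ref{lem:count}, its failure probability is at most $2R/(\alpha h)\le\eps/16$. When it succeeds, $|Q^{<}(G_tx_0)|\le R\mu$. Together with~\eqref{eq:high} and $R+1\le h\le n^d$, this gives
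$$|Q_t(G_tx_0)|\le(R+1)\mu\le2\cdot3^dh^2\tau^j\le(6n^2)^d\tau^{\gamma d/12}=\eta^d .$$

So each $t$ is inactive at $x_0$ with probability at most $\eps/16$. By Markov's inequality, more than $T/4$ indices are inactive with probability at most $\eps/4$. Adding the probability that $x_0$ is not good proves the lemma.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
By Lemma~\ref{lem:faithful}, the $G_t$ are faithful except with probability $e^{-n^3}\le\eps/4$. Condition on faithful $G_t$ and on the forms $Q_t$. This fixes the set $\mathcal B$ of Theorem~\ref{thm:geom}, independently of $x=u+\xi$ and $g$. Apply part (ii) of that theorem with $v=g$. The density bound and $r<2s/\gamma$ give
$$\pr[u+g\in\mathcal B]\le(2L)^r\Big(\frac{2^{12}n^{11}\eta}{\theta}\Big)^s\le\Big((2L)^{2/\gamma}\cdot\frac{6\cdot2^{12}n^{13}\,(4\sigma\sqrt n)^{\gamma/12}}{\theta}\Big)^s\le e^{-s}.$$
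The last step holds because $\sigma\le(\theta/(nL))^{C/\gamma^2}$ and $n\ge2$. Since $s>\gamma d/2\ge24\Lambda$, Lemma~\ref{lem:shift} yields $\pr[x+g\in\mathcal B]\le e^{(1-s)/2}\le\eps/4$.

We now use Lemma~\ref{lem:inZ} and a union bound. With probability at least $1-\eps$, the $G_t$ are faithful and $x+g\in Z\setminus\mathcal B$. In that case, Theorem~\ref{thm:geom}(i) gives $\psi_{\lfloor\gamma r\rfloor}(U,\wh W(x))\le\psi_{2s-2}(U,\wh W(x))\le\theta$.
\end{proof}

\subsection{Subspaces of Small Dimension}\label{ssec:small}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:large}, we may assume that $r<d$. Draw $K=\lceil2r/(\alpha\eps)\rceil$ samples. For each set of at most $r$ of them, choose an $r$-dimensional subspace containing it. This gives at most $(K+1)^r=(r/(\alpha\eps))^{O(d)}$ candidates. Let $\wh W(x)$ be the candidate nearest to $x$.

Let $x=u+\xi\sim P$. Apply Lemma~\ref{lem:span} in $U$, to $u$ and the noiseless parts of the samples drawn from $P$. With probability at least $1-\eps/2$, the vector $u$ is a combination of at most $r$ of these parts, with coefficients in $[-1,1]$. Then $x$ is within distance $\rho=(r+1)\sigma$ of some candidate, and hence of $\wh W(x)$.

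The candidates are independent of $x$. By Lemma~\ref{lem:slab}, the probability that $x$ is within distance $\rho$ of some candidate $V$ with $\psi_{\lfloor\gamma r\rfloor}(U,V)>\theta$ is at most $\big(2L(K+1)(2\rho/\theta)^\gamma\big)^r$. The assumed bound on $\sigma$ makes this at most $\eps/2$.
\end{proof}

\section{Subspace Clustering}\label{sec:cluster}

We now prove Theorem~\ref{thm:cluster}. Let $t=\lfloor\gamma r/4\rfloor$ and $\theta=\Delta/5$. We run the algorithm of Theorem~\ref{thm:main} with $\gamma/4$ in place of $\gamma$, and with an error parameter $\eps'$ specified below. In both parts $1/\eps'\le\poly(r/(\alpha\eps))$. So the noise condition of Theorem~\ref{thm:main} holds once the constant in Theorem~\ref{thm:cluster} is large enough.

\subsection{Clustering}

Call a point $x\sim P_i$ {\em accurate} if $\psi_t(U_i,\wh W(x))\le\theta$. Our test declares $x$ and $x'$ to be in the same cluster if and only if
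$$\psi_{2t}\big(\wh W(x),\wh W(x')\big)\le2\theta .$$

\begin{claim}\label{claim:test}
The test is correct on every pair of accurate points.
\end{claim}
\begin{proof}
Let $x\sim P_i$ and $x'\sim P_j$ be accurate. If $i=j$, the test accepts by Fact~\ref{fact:angles}(ii). Conversely, if the test accepts, the same fact gives $\psi_{4t}(U_i,U_j)\le4\theta<\Delta$. Since $4t\le\lfloor\gamma r\rfloor$, this forces $i=j$.
\end{proof}

Taking $\eps'=\eps/2$ proves Theorem~\ref{thm:cluster}(a).

\subsection{Parameter Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}(b)]
Note that $k\le1/\alpha$. Let $K=\lceil200r/(\alpha^2\eps)\rceil$ and $\eps'=1/(100K)$. Draw $K$ fresh points. With probability $0.99$ they are all accurate, and then Claim~\ref{claim:test} recovers their true partition into groups. For each group, output an $r$-dimensional subspace that minimizes the sum of squared distances to its points.

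It remains to analyze the subspaces $\wh U_i$ fitted to the true groups. Comparison with $U_i$ shows that every point of group $i$ is within distance $\sigma\sqrt K$ of $\wh U_i$. Let $x=u+\xi\sim P_i$ be a new point. By Lemma~\ref{lem:span}, $u$ is a combination of the noiseless parts of at most $r$ points of group $i$, with coefficients in $[-1,1]$, except with probability $r/(\alpha K)\le\eps/(200k)$. We apply Markov's inequality and a union bound over $i$. With probability $0.99$ over the $K$ points, the conditional probability of this failure is at most $\eps/2$ for every $i$. In particular, no group is empty. When there is no failure,
$$\dist(x,\wh U_i)\le(r+1)\sigma+r\sigma\sqrt K\le\rho:=3r\sigma\sqrt K .$$

Our bound on $\sigma$ ensures that $\rho\le\theta/2$ and $2L(2\rho/\theta)^{\gamma/4}\le\eps/(2k)$. We now use Lemma~\ref{lem:slab} twice, with $\gamma/4$ in place of $\gamma$. First, most of $P_j$ is within distance $\rho$ of $\wh U_j$, so we must have $\psi_t(U_j,\wh U_j)\le\theta$. For $i\ne j$, Fact~\ref{fact:angles}(ii) then gives $\psi_t(U_i,\wh U_j)\ge\Delta-\theta>\theta$. Second, it follows that $x\sim P_i$ is within distance $\rho$ of $\wh U_j$ with probability at most $\eps/(2k)$. A union bound over $j\ne i$ completes the proof.
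\end{proof}

\subsection{Linear Maps with Arbitrary Switching}\label{ssec:pwl}

Suppose that we observe pairs $(z,\,B_\iota z+\xi)$. Here $z\in\R^r$ has norm at most $1/2$ and density at most $L^r$, the unknown matrices $B_1,\dots,B_k$ have operator norm at most $1$, and $\|\xi\|_2\le\sigma$. The hidden mode $\iota\in[k]$ may depend on $z$ in any way, subject to $\pr[\iota=i]\ge\alpha$ for all $i$. This includes piecewise-linear maps whose regions are arbitrary measurable sets.

Let $U_i$ be the graph of $B_i$. Given $\iota=i$, the density of $z$ is at most $L^r/\alpha$. The map $z\mapsto(z,B_iz)$ does not shrink volume. So the data of mode $i$ are $(\sigma,L/\alpha)$-flat along $U_i$. Furthermore, $\|(z,B_iz)\|_2\le\sqrt2\|z\|_2$ and $\dist((z,B_iz),U_j)\ge\|(B_i-B_j)z\|_2/\sqrt2$. By the Courant--Fischer theorem, for every $a\ge0$,
$$\psi_a(U_i,U_j)\ge\sv_{a+1}(B_i-B_j)/2 .$$
Thus Theorem~\ref{thm:cluster} applies, with $L/\alpha$ in place of $L$, whenever each difference $B_i-B_j$ has more than $\gamma r$ singular values of size at least $2\Delta$. It recovers the modes in quasi-polynomial time, regardless of the switching rule.

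\section{List-Decodable Subspace Recovery}\label{sec:list}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Run the algorithm of Theorem~\ref{thm:main} with $\gamma/4$ in place of $\gamma$, with $\theta=\sqrt\gamma/2$, and with $\eps=1/20$. Draw $\lceil5/\alpha\rceil$ fresh points and output their images under $\wh W$. Except with probability $e^{-5}$, one of these points comes from the flat component. Except with probability $1/20$, the image $W$ of the first such point has $\psi_{\lfloor\gamma r/4\rfloor}(U,W)\le\theta$. In that case,
$$\|\Pi_U-\Pi_W\|_F^2=2\sum_{t<r}\psi_t(U,W)^2\le2\big(\gamma r/4+\theta^2r\big)=\gamma r .$$
\end{proof}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:faithful}}\label{app:faithful}

Each $G_t$ has Frobenius norm $1$, and so has operator norm at most $1$. Fix $B$ with orthonormal columns. Then $X=\Gamma_tB$ is an $M\times M$ standard Gaussian matrix. Let $\ell_i$ be the distance from its $i$-th row to the span of the other rows. Each $\ell_i$ is distributed as the absolute value of a standard Gaussian, so $\pr[\ell_i<1/(4M)]\le1/(4M)$. Since $\|X^{-1}\|_F^2=\sum_i\ell_i^{-2}$, we have $\sv_M(X)\ge1/(4M^{3/2})$ with probability at least $3/4$. By Markov's inequality, $\|\Gamma_t\|_F\le2n$ with probability at least $3/4$. Hence, with probability at least $1/2$,
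$$\sv_M(G_tB)\ge1/(8n^3)=2\kappa .$$
By Hoeffding's inequality, this holds for more than $T/4$ indices, except with probability $e^{-T/8}=e^{-5n^3}$.

The set of all such $B$ has a $\kappa$-net in Frobenius norm of size at most
$$(1+2\sqrt M/\kappa)^{nM}\le(33n^4)^{n^2}\le e^{4n^3}.$$
So with probability at least $1-e^{-n^3}$, the conclusion above holds for every point of the net. Passing from a net point to a matrix within distance $\kappa$ changes each $\sv_M(G_tB)$ by at most $\kappa$. \qed

\end{document}
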